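# Optimal Trust in Transition Predictions for Adversarial Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic adversarial MDPs with bandit feedback, an unknown transition kernel, and a prediction of that kernel whose error $\varepsilon$ is also unknown. Let $K$, $S$, $A$ and $T$ be the numbers of steps, states, actions and episodes. For every trust level $\lambda\in[1,\sqrt K]$, we give an algorithm whose regret against an adaptive adversary is, with high probability,
$$\tilde O\Big(K\sqrt{SAT}/\lambda+\min\big\{\varepsilon T,\ \lambda K\sqrt{SAT}\big\}+K^{7/2}S^4A^2\Big).$$
For accurate predictions, the leading term improves on the prediction-free minimax rate $K\sqrt{SAT}$ by the factor $\lambda$. At $\lambda=\sqrt K$ it equals the optimal rate for known transitions. We also prove a matching lower bound. For large $T$, the guarantee of any algorithm is matched by one member of our family, up to logarithms, at all error levels simultaneously.

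## 1 Introduction

In an adversarial Markov decision process (MDP), the losses change arbitrarily between episodes while the dynamics stay fixed. Under bandit feedback, the minimax regret is $\tilde\Theta(\sqrt{KSAT})$ if the kernel is known (Zimin & Neu, 2013). If it is unknown, the minimax regret for large $T$ is $\tilde\Theta(K\sqrt{SAT})$ (Li & Tsuchiya, 2026; Zhang, 2026).

Anonymous (2026) introduced an intermediate model, in which the learner receives an untrusted prediction of the kernel. Their algorithm TP-FTRL has regret
$$\tilde O\Big(K\sqrt{SAT}\,\min\big\{\sqrt{K(1+\kappa)},\sqrt S\big\}\Big),\tag{1}$$
where $\kappa\ge0$ measures the disagreement between the prediction and the data. Since $K\le S$, this bound is never below $K^{3/2}\sqrt{SAT}$. The recent prediction-free rate is therefore better even when $\kappa=0$, which leaves the following question.

*Can a transition prediction beat the prediction-free minimax rate, and what must the learner pay when the prediction is wrong?*

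We answer both parts, up to logarithms and an additive lower-order term, with Trust-Budget Follow-the-Regularized-Leader (TB-FTRL).

### 1.1 Challenges

**Importance weights under misspecification.** A prediction with small absolute error can have large relative error at rarely visited states. Dividing losses by predicted visit probabilities is then unsafe. We importance-weight only the increments of a bounded critic. Summation by parts shows that small, slowly varying errors in the weights nearly cancel.

**Retaining the optimal horizon dependence.** The possible gain is a factor $\sqrt K$, so the analysis cannot lose any power of $K$. We use a pathwise identity that bounds the total squared temporal-difference (TD) error by $2K^2T$.

### 1.2 Contributions

1. **Unified guarantee.** Theorem 1 gives the bound in the abstract. Its leading term is at most (1) for all $\lambda$, $\varepsilon$ and $\kappa$. With full trust, its worst case equals the best case of (1), and its best case is smaller by a factor $K$.
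2. **Matching lower bound.** An algorithm with regret $B$ under exact predictions must suffer $\tilde\Omega(\min\{\varepsilon T,K^2SAT/B\})$ at error level $\varepsilon$ (Theorem 2).
3. **Value of a prediction.** For large $T$, the minimax regret with a known error bound $\bar\varepsilon$ is $\tilde\Theta(\sqrt{KSAT}+\min\{\bar\varepsilon T,K\sqrt{SAT}\})$ (Corollary 1).

| Leading term | Exact prediction | Arbitrary prediction |
|---|---|---|
| Anonymous (2026) | at best $K^{3/2}\sqrt{SAT}$ | $KS\sqrt{AT}$ |
| Li & Tsuchiya (2026); Zhang (2026) | $K\sqrt{SAT}$ | $K\sqrt{SAT}$ |
| Theorem 1 | $K\sqrt{SAT}/\lambda$ | $\lambda K\sqrt{SAT}$ |
| Theorem 1 with $\lambda=\sqrt K$ | $\sqrt{KSAT}$ | $K^{3/2}\sqrt{SAT}$ |

## 2 Related Work

**Adversarial MDPs with unknown transitions.** Jin et al. (2020) obtained $\tilde O(KS\sqrt{AT})$. Kulkarni et al. (2026) and Levy et al. (2026) reduced the dependence on $S$ to $\sqrt S$. Li & Tsuchiya (2026) and Zhang (2026) reached the minimax rate, with additive terms $\tilde O(K^2S^3A^2\max\{SA,K^2\})$ and $\tilde O(S^5A)$ respectively. Both assume losses fixed in advance, so we prove directly the prediction-free bound that we need.

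Both papers feed TD corrections to an occupancy-measure learner. Li & Tsuchiya also use a fixed relative accuracy and barriers on confidence constraints, and Zhang uses lower confidence kernels. Our learners share these ingredients, but need neither delayed losses nor blocks. Our estimator has the doubly robust form (Jiang & Li, 2016) with a SARSA critic (Rummery & Niranjan, 1994). Recently observed losses serve as a baseline in Wei & Luo (2018).

**Learning with prior information.** Lyu et al. (2025) study the sample complexity of discounted MDPs with predicted transitions. Golowich & Moitra (2022) study predicted action values. The product form of our trade-off goes back to the Pareto frontier for bandits of Lattimore (2015). Our lower bound combines his argument with a tree construction as in Domingues et al. (2021).

**Combining learners.** Our top level follows Corral (Agarwal et al., 2017), with a negative bias as in Luo et al. (2022) and subsampled feedback as in Jin et al. (2023). Using a negative regret term to obtain high-probability bounds follows Lee et al. (2020).

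## 3 Preliminaries

We use the model of Anonymous (2026). There are at most $S$ states, arranged in layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_K$, and the last layer is a single terminal state. There are $A\ge2$ actions, and we put $D=SA$. A *pair* is a nonterminal state together with an action. The unknown kernel $P$ moves from each layer to the next. The learner receives an arbitrary predicted kernel $\tilde P$, which need not have full support.

In episode $t$, the adversary chooses losses $\ell_t(s,a)\in[0,1]$. It may use the whole past, but not the learner's randomness in that episode. The learner runs a Markov policy $\pi_t$ and observes the trajectory and the losses along it. Their sum is denoted $L_t$.

For a vector $x$ on pairs and a nonnegative matrix $M(s'|s,a)$ between consecutive layers, write
$$x(s)=\sum_a x(s,a),\qquad (M^\top x)(s')=\sum_{s,a}x(s,a)M(s'|s,a).$$
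The occupancy measure $q=q^{M,\pi}$ is defined by $q(s_0)=1$, $q(s,a)=q(s)\pi(a|s)$ and $q(s')=(M^\top q)(s')$. For a set $\mathcal C$ of kernels, $\Omega(\mathcal C)$ is the set of all their occupancy measures. With $q_t=q^{P,\pi_t}$, the regret is
$$Reg_n=\max_\pi\sum_{t\le n}\langle q_t-q^{P,\pi},\ell_t\rangle .$$

**Definition 1** (Prediction Error). $\varepsilon=\max_\pi\|q^{P,\pi}-q^{\tilde P,\pi}\|_1\in[0,2K]$.

Induction over layers gives $\varepsilon\le K^2\max_{s,a}\|P(\cdot|s,a)-\tilde P(\cdot|s,a)\|_1$. Errors at states that are hard to reach contribute proportionally less.

## 4 Learning with Transition Predictions

TB-FTRL combines a *trusting* learner, which plans with $\tilde P$, and a *robust* learner, which ignores it. Given a confidence level $\delta\in(0,1)$, set
$$\iota=C_0\ln\frac{2DT}{\delta},\quad \xi=\frac{c}{K^{5/2}D},\quad \Gamma=\frac{KS^2D\iota^2}{\xi},\quad \beta=\frac{\xi}{4T},\quad\gamma=\frac{\beta}{DT}.$$
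Here $c\le10^{-3}$ is a small absolute constant. The absolute constant $C_0$ is then taken large, so that in particular $\log_2(2/\gamma)\le\iota$. Note that $\Gamma=\tilde O(K^{7/2}S^4A^2)$.

The user chooses a *budget* $B\ge\max\{\sqrt{KDT},\Gamma\}$, and we put
$$\eta=D/B,\qquad \alpha=512\eta\iota .$$
For a kernel $M$, let $M^\circ=(1-\beta)M+\beta U$, where $U$ is uniform on the next layer. In Sections 4.1–4.3, $t$ counts only the episodes passed to the learner under discussion.

### 4.1 Empirical Transition Estimation

Let $N_t(s,a)$ count the visits to $(s,a)$ before round $t$. Let $n_t(s,a)$ be the largest power of two not exceeding $\max\{1,N_t(s,a)\}$. Let $\bar P_t(\cdot|s,a)$ be the empirical law of the first $n_t(s,a)$ successors, or zero if the pair is unvisited. Define entrywise
$$b_t=\frac{5\iota}{\xi n_t},\qquad \underline P_t=\max_{\tau\le t}e^{-\xi/2}(\bar P_\tau-b_\tau)_+,$$
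$$\mathcal C_t=\{\text{kernels }P':\ \underline P_\tau\le P'\le e^\xi\underline P_\tau+4b_\tau\ \text{ for all }\tau\le t\}.$$

**Lemma 1.** *With probability at least $1-2SDTe^{-\iota}$, every $t\le T$ satisfies $\underline P_t\le(1-\beta)P$ and $P\le e^\xi\underline P_t+3b_t$. On this event, $P,P^\circ\in\mathcal C_t$.*

The proof is in Appendix B.1. We also define
$$\underline q_t=q^{\underline P_t,\pi_t},\qquad \zeta_t=\min\{1,\ S\langle\underline q_t,b_t\rangle\}.$$

### 4.2 Log-Barrier FTRL with Thresholds

All parts of the algorithm use one routine. It takes a learning rate $\eta$ and compact convex sets $\mathcal X_1\supseteq\mathcal X_2\supseteq\cdots$ in $[\gamma,1]^d$. It may also take linear *slacks* $\sigma_{t,j}$, which are nonincreasing in $t$ and at most $1$ on $\mathcal X_t$. Put
$$\Phi_t(x)=-\sum_i\ln x(i)-\sum_j\ln\sigma_{t,j}(x),$$
with value $+\infty$ if some slack is nonpositive.

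The routine keeps thresholds $\rho\in\mathbb R^d$, initially all ones. In round $t$ it computes
$$x=\arg\min_{x\in\mathcal X_t}\Big\{\Phi_t(x)+\Big\langle x,\ \eta\sum_{\tau<t}g_\tau-\frac{\rho}{16}\Big\rangle\Big\}.\tag{2}$$
While some $x(i)<1/\rho(i)$, it doubles one such $\rho(i)$ and recomputes (2). The final values are $x_t$ and $\rho_t$. The routine then receives a loss vector $g_t$. Write $\nu_t^2=\sum_i x_t(i)^2g_t(i)^2$.

**Lemma 2.** *Suppose $\eta\nu_t\le1/16$ for all $t$. Then, for every $n$ and $u\in\mathcal X_n$,*
$$\sum_{t\le n}\langle x_t-u,g_t\rangle\le\frac{\Phi_n(u)+d\iota}{\eta}+\eta\sum_{t\le n}\nu_t^2-\frac{\langle u,\rho_n\rangle}{16\eta}.$$
*If the set, the slack functions and the thresholds agree in rounds $t$ and $t+1$, then the squared relative changes of all coordinates and slacks sum to at most $9\eta^2\nu_t^2$.*

The proof is in Appendix A.

### 4.3 The Trusting and Robust Learners

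Each learner runs the routine on pairs with rate $\eta=D/B$ and plays $\pi_t(a|s)=x_t(s,a)/x_t(s)$. The two differ as follows, where $(s',a')$ is the next pair on the trajectory.

| | Trusting | Robust |
|---|---|---|
| $\mathcal X_t$ | $\Omega(\{\tilde P^\circ\})\cap[\gamma,1]^d$ | $\Omega(\mathcal C_t)\cap[\gamma,1]^d$ |
| Slacks | none | $x(s)-(\underline P_t^\top x)(s)$ for $s$ in layers $1,\dots,K-1$ |
| Proxy $y_t$ | $\underline q_t$ | $x_t$ |
| Target $Y_t(s,a)$ | $\ell_t(s,a)$ | $\ell_t(s,a)+Q_t(s',a')$ |
| $V_t(s)$ | $0$ | $\sum_a\pi_t(a\mid s)Q_t(s,a)$ |

The critic starts at $Q_1=0$ and always vanishes at the terminal state. The TD error is $\Delta_t=Y_t-Q_t$ at visited pairs and zero elsewhere. The update is
$$Q_{t+1}=Q_t+\Delta_t/2.$$
With $w_t=1/\max\{y_t,x_t/2\}$, the routine receives
$$g_t(s,a)=\big[w_t\,(y_tQ_t+\Delta_t-\alpha\Delta_t^2)\big](s,a)-V_t(s)-\frac{48K\zeta_t}{x_t(s)}.\tag{3}$$
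If (2) has no point of finite value, the learner plays arbitrarily from then on. This cannot happen on the event of Lemma 1 (see Appendix C.3).

### 4.4 TB-FTRL

A master runs the routine on $\{p\in[\gamma,1]^2:p(1)+p(2)=1\}$ without slacks. Its rate is $\eta_0=1/(C_1\iota B)$, where $C_1$ is a large absolute constant.

**Algorithm 1: TB-FTRL.** For $t=1,\dots,T$:

1. Obtain the master's point $p_t$ and thresholds $r_t$.
2. For each $j\in\{1,2\}$, start a fresh copy of learner $j$ if $t=1$ or $r_t(j)\ne r_{t-1}(j)$.
3. Draw $j_t\sim p_t$ and run the current policy of learner $j_t$.
4. Using an independent coin, pass the episode to that learner with probability $1/(r_t(j_t)p_t(j_t))$.
5. Give the master the vector with entries $L_t\mathbf 1\{j=j_t\}/p_t(j)$.

## 5 Theoretical Results

### 5.1 Worst-case Regret Bound

We first bound the robust learner when it is run alone (proof in Appendix C.3).

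**Proposition 1** (Prediction-Independent Bound). *With probability at least $1-e^{-\iota/2}$, the robust learner satisfies $Reg_n=O(\iota B+\iota K^2Dn/B)$ for all $n\le T$.*

### 5.2 Regret Bounds via the Prediction Error

The trusting learner pays for the prediction error with no extra factor of $K$, $S$ or $A$ (proof in Appendix C.3).

**Proposition 2** (Error-Dependent Bound). *With probability at least $1-e^{-\iota/2}$, the trusting learner satisfies $Reg_n=O(\iota B+\varepsilon n)$ for all $n\le T$.*

TB-FTRL obtains the better of the two bounds (proof in Appendix C.4).

**Theorem 1** (Unified Regret Bound). *For every $B\ge\max\{\sqrt{KSAT},\Gamma\}$, with probability at least $1-\delta$, TB-FTRL satisfies*
$$Reg_T=O\Big(\iota^2B+\min\Big\{\varepsilon T,\ \frac{\iota K^2SAT}{B}\Big\}\Big).$$
*In particular, for $\lambda\in[1,\sqrt K]$ and $B=\max\{K\sqrt{SAT}/\lambda,\Gamma\}$,*
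$$Reg_T=\tilde O\Big(K\sqrt{SAT}/\lambda+\min\{\varepsilon T,\ \lambda K\sqrt{SAT}\}+K^{7/2}S^4A^2\Big).$$

**Remark 1.** The improvement over earlier bounds is in the leading term. Our additive term is larger than the $S^3A$-type term suppressed in the proof of (1), so we claim no improvement for small $T$.

### 5.3 Optimality

Fix $K,S,A,T$. The *profile* $\mathcal R(\bar\varepsilon)$ of an algorithm is the supremum of $\mathbb E[Reg_T]$ over all instances with $\varepsilon\le\bar\varepsilon$. The next two results are proved in Appendix D.

**Theorem 2** (Lower Bound). *Let $K\ge2$, $S\ge4K$ and $T\ge SA$. Every algorithm has $\mathcal R(0)=\Omega(\sqrt{KSAT})$. If $K\ge2\log_2S$, then for all $\bar\varepsilon\in[0,2K]$,*
$$\mathcal R(\bar\varepsilon)=\Omega\Big(\mathcal R(0)+\min\Big\{\bar\varepsilon T,\ \frac{K^2SAT}{\mathcal R(0)}\Big\}\Big).$$
*For smaller $K$, the same bound holds after division by $\log_2 S$. All claims remain true for oblivious adversaries and predictions of full support.*

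The first claim is the known-transition bound of Zimin & Neu (2013), which we reprove for completeness.

**Corollary 1.** *Let $K\ge2$, $S\ge4K$ and $\delta=1/T$. Assume $\sqrt{KSAT}\ge\Gamma$, which holds once $T$ exceeds $K^6S^7A^3$ by a polylogarithmic factor.*

*(a) For any algorithm with profile $\mathcal R$, there is one budget for which TB-FTRL has profile $\tilde O(\mathcal R(\bar\varepsilon))$ at every $\bar\varepsilon\in[0,2K]$.*

*(b) The infimum of $\mathcal R(\bar\varepsilon)$ over all algorithms is $\tilde\Theta(\sqrt{KSAT}+\min\{\bar\varepsilon T,K\sqrt{SAT}\})$.*

## 6 Conclusion

Up to logarithms and for large $T$, a transition prediction improves the minimax rate exactly when its error is small compared with $K\sqrt{SA/T}$. It can save any factor $\lambda\le\sqrt K$. If its accuracy is unknown, the worst-case regret must grow by the same factor. Determining the trade-off for small $T$ remains open.

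## A The FTRL Update

**Computation.** The set $\mathcal C_t$ is given by entrywise intervals. Hence $\Omega(\mathcal C_t)$ is the projection of a polytope in variables $x(s,a,s')$ with $O(S^2A)$ linear constraints (Jin et al., 2020). In particular it is convex and compact. Thresholds never exceed $2/\gamma$, so each doubles at most $\iota$ times. TB-FTRL therefore solves $O(T+D\iota^2)$ convex programs of polynomial size.

**Proof of Lemma 2.** Let $G$ be $\Phi_t$ plus a linear function, with minimizer $x$ on $\mathcal X_t$. Put
$$\|h\|^2=\sum_i\frac{h(i)^2}{x(i)^2}+\sum_j\frac{\sigma_{t,j}(h)^2}{\sigma_{t,j}(x)^2}.$$
We have $z-\ln(1+z)\ge z^2/3$ for $|z|\le1/2$. First-order optimality therefore gives $G(x+h)\ge G(x)+\|h\|^2/3$ whenever $x+h\in\mathcal X_t$ and $\|h\|\le1/2$.

Now add a linear term $v$ with $\nu:=(\sum_i x(i)^2v(i)^2)^{1/2}\le1/16$. Since $|\langle v,h\rangle|\le\nu\|h\|$, the new objective is larger at $x+h$ than at $x$ whenever $3\nu<\|h\|\le1/2$. By convexity, the new minimizer is within distance $3\nu$ of $x$. It follows that the minimum value changes by at least $\langle x,v\rangle-\nu^2$. Taking $v=\eta g_t$ proves the second claim.

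For the first claim, follow the minimum value of (2).

- It starts at no less than $-d/16$, because $\Phi_1\ge0$.
- A doubling adds a term with $\nu=\rho(i)x(i)/16<1/16$, so it lowers the value by at most $17/256$. There are at most $d\iota$ doublings.
- Adding $\eta g_t$ changes the value by at least $\eta\langle x_t,g_t\rangle-\eta^2\nu_t^2$.
- Shrinking the set or decreasing the slacks cannot lower the value.

After $g_n$ is added, the value is at most $\Phi_n(u)+\langle u,\eta\sum_{t\le n}g_t-\rho_n/16\rangle$. Rearranging finishes the proof. ∎

## B Proofs for Confidence Sets

In Appendices B and C, $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $c,C_0,C_1$. We assume $B\le KT$, since otherwise all the upper bounds are trivial. The parameter choices give
$$\frac{K^2T}{B}\le\eta KT\le B,\quad \eta^2T\le\frac DK,\quad \eta KS\iota\le\xi,\quad \alpha K\le1,\quad e^{2K\xi}\le2,\quad KD\iota\le B.\tag{4}$$

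The trusting critic takes values in $[0,1]$. The robust critic takes values in $[0,K-k]$ on layer $k$. Also $w_ty_t\le1$ and $w_tx_t\le2$. Hence (3) gives
$$\nu_t\le\sum_{s,a}x_t|g_t|\le 6K^2+48KS\le54KS.$$
So $\eta\nu_t\le54\xi\le1/16$, and Lemma 2 applies to both learners.

### B.1 Proof of Lemma 1

Apply Bernstein's inequality to each triple and each sample size. With the stated probability,
$$|\bar P_t-P|\le\sqrt{2P\iota/n_t}+\iota/n_t\le\xi P/8+b_t\quad\text{for all }t.$$
For unvisited pairs this is trivial. One direction gives $\underline P_t\le e^{-3\xi/8}P\le(1-\beta)P$. The other gives $(1-\xi/8)P\le e^{\xi/2}\underline P_t+2b_t$, and so $P\le e^\xi\underline P_t+3b_t$. Since $\beta\le b_t$, both $P$ and $P^\circ$ lie in $\mathcal C_t$. ∎

### B.2 A Slowly Varying Correction

Call $t$ *regular* if $\underline P$, $b$ and $\rho$ agree in rounds $t$ and $t+1$. Only $O(D\iota)$ rounds are not regular.

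**Lemma 3.** *For either learner there are numbers $R_t(s)$, determined before the trajectory of round $t$, with the following properties as long as the inequalities of Lemma 1 hold.*

*(a) $|\ln R_t(s)|\le K\xi$.*

*(b) $|R_t(s)q_t(s)-y_t(s)|\le24\zeta_t$.*

*(c) If $t$ is regular, then $|R_{t+1}(s)-R_t(s)|\lesssim K^{3/2}\xi\eta\nu_t$. Moreover, every entry of $\ln w_t$ and of $\ln x_t$ changes by $O(\sqrt K\eta\nu_t)$.*

*Proof.* We drop the index $t$. For the trusting learner let $\phi\equiv1$. For the robust learner let
$$\phi(s)=1+\min\Big\{e^\xi-1,\ \frac{\sigma_s(x)}{(\underline P^\top x)(s)}\Big\},$$
where $\sigma_s$ is the slack at $s$ and division by zero gives $+\infty$. Define
$$M(s'|s,a)=\phi(s')\underline P(s'|s,a),\qquad P^-=\min\{P,e^\xi\underline P\}.$$
Put $z=q^{M,\pi}$, $q^-=q^{P^-,\pi}$ and $R(s)=z(s)/q^-(s)$, with $0/0=1$. Both $M$ and $P^-$ lie between $\underline P$ and $e^\xi\underline P$. Thus $z$ and $q^-$ lie between $\underline q$ and $e^{K\xi}\underline q$, which proves (a).

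(b) Under $P^-$, a visit to $(s,a)$ loses mass at most $3Sb(s,a)$. Hence
$$0\le q(s)-q^-(s)\le\min\{1,3S\langle q^-,b\rangle\}\le8\zeta.$$
Since $R\le2$, it suffices to show $|z(s)-y(s)|\le8\zeta$. For the trusting learner, $z=y$.

For the robust learner, $y=x=q^{P',\pi}$ for some $P'\in\mathcal C_t$. Put $E=(P'-e^\xi\underline P)_+\le4b$. Checking the two cases in the definition of $\phi$ gives
$$(M^\top x)(s)\le x(s)\le((M+E)^\top x)(s).$$
The left inequality and induction show that $f=x-z\ge0$. Since $M+E\le\max\{e^\xi\underline P,P'\}\le e^\xi P'$, the right inequality gives
$$f(s)\le e^\xi(P'^\top f)(s)+(E^\top z)(s).$$
Sum over a layer and iterate. The mass of $f$ in each layer is then at most $4e^{2K\xi}S\langle\underline q,b\rangle$. It is also at most $1$, so it is at most $8\zeta$.

(c) Put $\theta=\eta\nu_t$ and $m(s)=\max_a|x_{t+1}(s,a)/x_t(s,a)-1|$. Lemma 2 gives $\sum_sm(s)^2\le9\theta^2$. Each $\ln\pi(a|s)$ changes by $O(m(s))$. By Cauchy–Schwarz, the product of the action probabilities along any path changes by a factor $\exp(O(\sqrt K\theta))$. The same is then true of $\underline q$, which proves the claims about $w$ and $x$.

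If $q^-(s)=0$, then $R(s)=1$ in both rounds, because the policies have full support. Otherwise
$$R(s)=\sum_\tau\mu(\tau)F(\tau),$$
where $\mu$ is the law of the path to $s$ under $(P^-,\pi)$ conditioned on reaching $s$, and $F(\tau)$ is the product of $M/P^-$ along $\tau$. The bound on paths gives $\|\mu_{t+1}-\mu_t\|_1\lesssim\sqrt K\theta$. We also have $|F-1|\le2K\xi$.

By Lemma 2, $\sigma_s(x)$ and $(\underline P^\top x)(s)$ change by factors in $[1-3\theta,1+3\theta]$. So $\phi-1$, which is at most $2\xi$, changes by $O(\xi\theta)$. Hence $F$ changes by $O(K\xi\theta)$, and
$$|R_{t+1}(s)-R_t(s)|\le2K\xi\|\mu_{t+1}-\mu_t\|_1+\max_\tau|F_{t+1}(\tau)-F_t(\tau)|\lesssim K^{3/2}\xi\theta.\qquad∎$$

## C Proofs of the Regret Bounds

### C.1 Notation and Preliminaries

In Appendices C.1–C.3, $\mathbb E_t$ conditions on everything that precedes the trajectory of round $t$, including $\ell_t$. Whether the inequalities of Lemma 1 hold in round $t$ is determined at that time. We stop all processes at the first round in which they fail.

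Let $Z_t$ be adapted and let $\mu>0$ be fixed. Each of the following holds for all $n$ with probability at least $1-e^{-\iota}$:
$$\sum_{t\le n}(Z_t-\mathbb E_tZ_t)\le\mu\sum_{t\le n}\mathbb E_tZ_t^2+\iota/\mu\qquad\text{if }|\mu Z_t|\le1,\tag{5}$$
$$\sum_{t\le n}(Z_t-\mathbb E_tZ_t)\le\mu\sum_{t\le n}Z_t^2+\iota/\mu\qquad\text{if }|\mu Z_t|\le1/2.\tag{6}$$
They follow from Ville's inequality, using $e^z\le1+z+z^2$ and $e^{z-z^2}\le1+z$ respectively. Taking $\mu=1/(2m)$ or $\mu=1/B$ in (5) gives
$$Z_t\in[0,m]\ \Longrightarrow\ \sum_{t\le n}\mathbb E_tZ_t\le2\sum_{t\le n}Z_t+4m\iota,\tag{7}$$
$$|Z_t|\le5K\ \Longrightarrow\ \Big|\sum_{t\le n}(Z_t-\mathbb E_tZ_t)\Big|\lesssim\iota B.\tag{8}$$
For one learner we use Lemma 1 and $O(D\iota)$ such events. For large $C_0$ they hold together with probability at least $1-e^{-\iota/2}$, and we work on their intersection.

The sum of $1/n_t(s,a)$ over all rounds and visited pairs is $O(D\iota)$. By (7), $\sum_t\langle q_t,1/n_t\rangle\lesssim D\iota$. Since $\underline q_t\le q_t$,
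$$KS\sum_t\zeta_t\lesssim\Gamma\le B.\tag{9}$$
For both learners, put $\bar Y_t(s,a)=\ell_t(s,a)+\sum_{s'}P(s'|s,a)V_t(s')\in[0,K]$. Then
$$\mathbb E_t\Delta_t=q_t(\bar Y_t-Q_t).\tag{10}$$

### C.2 Stability and Bias

**Lemma 4** (Stability). *Let $W=K$ for the trusting learner and $W=K^2$ for the robust learner. Then*
$$\sum_{t\le n}\|\Delta_t\|_2^2\le2Wn,\qquad \sum_{t\le n}\nu_t^2\lesssim Wn+KB.$$

*Proof.* For the trusting learner, $\|\Delta_t\|_2^2\le K$ and $\nu_t^2\lesssim K+K^2S\zeta_t$. Now apply (9).

For the robust learner, $Q_{t+1}=(Q_t+Y_t)/2$ at a visited pair. Therefore
$$\Delta_t^2=2(Y_t^2-Q_t^2)+4(Q_t^2-Q_{t+1}^2).$$
For each pair, the last term telescopes over time to a nonpositive number, because $Q_1=0$.

Within one episode, write $Q^k$ and $\ell^k$ for the critic and the loss at the pair visited in layer $k$, with $Q^K=0$. Then
$$\sum_k\big[(\ell^k+Q^{k+1})^2-(Q^k)^2\big]\le\sum_k\big[(\ell^k+Q^{k+1})^2-(Q^{k+1})^2\big]\le\sum_{k=0}^{K-1}(2(K-k)-1)=K^2.$$
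This proves the first bound.

Given the trajectory up to the state in layer $k+1$, the TD error in layer $k$ is a constant plus $Q^{k+1}$. Its second moment is at least the conditional variance of $Q^{k+1}$. Adding $K^2$ for layer $0$, we get
$$\langle q_t,(Q_t-V_t)^2\rangle\le K^2+\mathbb E_t\|\Delta_t\|_2^2.$$
By (3), $x_tg_t=x_t(Q_t-V_t)+\Delta_t-\alpha\Delta_t^2-48K\zeta_t\pi_t$. By Lemma 3, $x_t^2\le x_t\le2q_t+24\zeta_t\pi_t$. Hence
$$\nu_t^2\lesssim K^2+\mathbb E_t\|\Delta_t\|_2^2+\|\Delta_t\|_2^2+K^2S\zeta_t.$$
Sum over $t$, using (9) and (7) with $m=K^3$. ∎

The next lemma replaces the unknown weights $R_tw_t$ by the computable weights $w_t$. Its proof is pathwise, so it is unaffected by adaptive losses.

**Lemma 5** (Cancellation). *For every pair $(s,a)$ and every $n\le T$,*
$$\Big|\sum_{t\le n}(1-R_t)w_t\Delta_t\Big|\le\frac{\rho_n(s,a)}{32\eta},\qquad\Big|\sum_{t\le n}(1-R_t)x_tw_t\Delta_t\Big|\le\frac1{32\eta},$$
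*where all terms are evaluated at $(s,a)$.*

*Proof.* Let $(v_t,m)$ be $(w_t,\rho_n(s,a))$ in the first case and $(x_tw_t,1)$ in the second. In both cases $v_t\le2m$ for $t\le n$. Put $h_t=(1-R_t)v_t$. Since $\Delta_t=2(Q_{t+1}-Q_t)$ and $Q_1=0$, summation by parts gives
$$\Big|\sum_{t\le n}h_t\Delta_t\Big|\le2K\Big(|h_n|+\sum_{t<n}|h_{t+1}-h_t|\Big).$$
By Lemma 3, $|h_t|\lesssim mK\xi$ in every round, and $|h_{t+1}-h_t|\lesssim mK^{3/2}\xi\eta\nu_t$ in regular rounds. Lemma 4, $B\le KT$ and Cauchy–Schwarz give $\sum_t\nu_t\lesssim KT$. The right side is thus at most a constant times
$$m\xi\big(K^2D\iota+K^{7/2}\eta T\big)\le\frac m\eta\,\xi\big(K^2D\iota\eta+K^{5/2}D\big)\le\frac{2cm}\eta,$$
where we used (4). Choosing $c$ small proves both claims. ∎

**Lemma 6** (Comparator Bias). *For every pair and every $n\le T$,*
$$\sum_{t\le n}g_t(s,a)\le\sum_{t\le n}\big(\bar Y_t(s,a)-V_t(s)\big)+\frac{\rho_n(s,a)}{16\eta}.$$

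*Proof.* Fix the pair and put $Z_t=R_tw_t\Delta_t$. By (10), Lemma 3(b) and $w_t\pi_t\le2/x_t(s)$,
$$\mathbb E_tZ_t\le w_ty_t(\bar Y_t-Q_t)+48K\zeta_t/x_t(s).$$
Since $w_ty_t\le1$ and $\bar Y_t\ge0$, equation (3) yields
$$g_t\le\bar Y_t-V_t+\big(Z_t-\mathbb E_tZ_t-\alpha w_t\Delta_t^2\big)+(1-R_t)w_t\Delta_t.$$
For each power of two $r\le2/\gamma$, apply (6) to $Z_t\mathbf 1\{\rho_t(s,a)\le r\}$ with $\mu=64\eta\iota/r$. When the indicator is one, we have $w_t\le2r$. Hence $|\mu Z_t|\le\alpha K/2\le1/2$ and $\mu Z_t^2\le\alpha w_t\Delta_t^2$.

Taking $r=\rho_n(s,a)$ bounds the sum of the terms $Z_t-\mathbb E_tZ_t-\alpha w_t\Delta_t^2$ by $\rho_n(s,a)/(64\eta)$. Lemma 5 bounds the sum of the last terms. ∎

### C.3 Proofs of Propositions 1 and 2

**Comparator.** Fix any policy $\pi$ and let $\pi^u$ be the uniform policy. Take
$$u=(1-\tfrac1T)q^{P,\pi}+\tfrac1Tq^{P^\circ,\pi^u}\quad\text{(robust)},\qquad u=(1-\tfrac1T)q^{\tilde P^\circ,\pi}+\tfrac1Tq^{\tilde P^\circ,\pi^u}\quad\text{(trusting)}.$$
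Every coordinate of $u$ is at least $\gamma$. In the robust case, Lemma 1 gives $P\ge\underline P_n$ and $P^\circ-\underline P_n\ge\beta/S$, so every slack is also at least $\gamma$. Thus $u\in\mathcal X_n$ and $\Phi_n(u)\le2D\iota$.

Combine Lemmas 2, 4 and 6. The terms in $\rho_n$ cancel, and $\eta KB=KD\le B$. We obtain, simultaneously for all $\pi$ and $n$,
$$\sum_{t\le n}\langle x_t,g_t\rangle\le\sum_{t\le n}\langle u,\bar Y_t-V_t\rangle+O(\iota B+\eta Wn).\tag{11}$$

**Robust learner.** Flow conservation gives $\langle q^{P,\pi},\bar Y_t-V_t\rangle=\langle q^{P,\pi},\ell_t\rangle-V_t(s_0)$. Replacing $u$ by $q^{P,\pi}$ in (11) costs at most $2K^2$.

On the left of (11), $\langle x_t,Q_t-V_t\rangle=0$, and the TD errors telescope along the trajectory. Hence
$$\langle x_t,g_t\rangle\ge L_t-Q_t(s_0,a_{t,0})-\alpha\|\Delta_t\|_2^2-48KS\zeta_t,$$
where $a_{t,0}$ is the first action. The first two terms together have conditional mean $\langle q_t,\ell_t\rangle-V_t(s_0)$. By (8), (9) and Lemma 4,
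$$\sum_{t\le n}\langle q_t-q^{P,\pi},\ell_t\rangle\lesssim\iota B+\iota\eta K^2n.$$
This proves Proposition 1.

**Trusting learner.** Here $\bar Y_t-V_t=\ell_t$. For any policy, its occupancy measures under $\tilde P^\circ$ and $P$ differ by at most $\varepsilon'=\varepsilon+2K^2\beta$ in $\ell_1$. Since $\eta KT\le B$, the right side of (11) is at most
$$\sum_{t\le n}\langle q^{P,\pi},\ell_t\rangle+\varepsilon n+O(\iota B).$$

For the left side, put $Z_t=\langle x_tw_t,\,y_tQ_t+R_t\Delta_t\rangle$, so that $|Z_t|\le5K$. Then
$$\langle x_t,g_t\rangle\ge Z_t+\langle x_tw_t,(1-R_t)\Delta_t\rangle-2\alpha K-48KS\zeta_t.$$
By Lemma 5, (4) and (9), the last three terms sum to at least $-O(\iota B)$.

Next, $x_tw_ty_t=\min\{x_t,2y_t\}$. By (10) and Lemma 3(b),
$$\mathbb E_tZ_t\ge\langle\min\{x_t,2y_t\},\ell_t\rangle-48S\zeta_t.$$
Lemma 3 also gives $2y_t\ge q_t-48\zeta_t\pi_t$. Therefore
$$\min\{x_t,2y_t\}\ge q_t-|x_t-q_t|-48\zeta_t\pi_t.$$
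As $x_t=q^{\tilde P^\circ,\pi_t}$, we conclude that $\mathbb E_tZ_t\ge\langle q_t,\ell_t\rangle-\varepsilon'-96S\zeta_t$. Equations (8) and (9) now give $Reg_n\le2\varepsilon n+O(\iota B)$. This proves Proposition 2. ∎

### C.4 Proof of Theorem 1

Now $t$ counts all episodes. The expectation $\mathbb E_t$ conditions on the past and on $\ell_t$, but not on the coins of episode $t$. Let $v_t(j)$ be the expected loss of learner $j$'s current policy.

Fix $j$. Put $a_j=\varepsilon$ if learner $j$ is trusting, and $a_j=\iota K^2D/B$ if it is robust. In both cases $a_j\le2K$.

**Master term.** The master's loss vectors satisfy $\langle p_t,g_t\rangle=L_t$, $\nu_t\le K$ and $\mathbb E_tg_t=v_t$. For each coordinate $i$ and each power of two $r\le2/\gamma$, apply (5) to $g_t(i)\mathbf 1\{r_t(i)\le r\}$ with $\mu=1/(Br)$. This variable is at most $Kr$, and its second moment is at most $K^2r$. Taking $r=r_T(i)$ gives
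$$\sum_t\big(g_t(i)-v_t(i)\big)\le B+\iota Br_T(i).$$
Apply Lemma 2 with $u(j)=1-1/(2T)$. For $C_1\ge32$,
$$\sum_tL_t\le\sum_tv_t(j)+O(C_1\iota^2B)-\frac{C_1}{64}\,\iota Br_T(j).\tag{12}$$

**Learner term.** Let *phase $r$* consist of the $T_r$ episodes with $r_t(j)=r$. Let $X_t$ indicate that episode $t$ is passed to learner $j$, and let $n_r$ count such episodes in the phase. Within the phase, $\mathbb E_tX_t=1/r$.

Both coins of an episode can be drawn before its trajectory. Given the coins and the past, a passed trajectory is thus generated by $P$ and the learner's own policy. So the copy used in this phase faces a valid adaptive adversary. By Propositions 1 and 2, its regret on the passed episodes is $O(\iota B+a_jn_r)$.

Let $f_t\in[-1,1]$ be determined before the coins. Applying (5) with $\mu=K/(Br)$ gives
$$\sum_{t\in\text{phase }r}(1-rX_t)f_t\le E_r:=\frac{KT_r}{B}+\frac{\iota Br}{K}.$$
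Use this with $f_t=v_t(j)/K$, with $f_t=-\ell_t(s,a)$ for each pair, and with $f_t=-1$. The last choice gives $rn_r\le T_r+E_r$. Occupancy measures have total mass $K$, so for every $\pi$,
$$\sum_{t\in\text{phase }r}\big(v_t(j)-\langle q^{P,\pi},\ell_t\rangle\big)\le r\cdot O(\iota B+a_jn_r)+2KE_r\lesssim\iota Br+a_jT_r+\frac{K^2T_r}{B}.$$
Summing over the powers of two $r\le r_T(j)$ gives
$$\sum_t\big(v_t(j)-\langle q^{P,\pi},\ell_t\rangle\big)\lesssim\iota Br_T(j)+a_jT+B.\tag{13}$$

**Combination.** Choose $C_1$ so large that the negative term in (12) cancels the first term in (13). Applying (8) conditionally on the coins gives $\sum_t(\langle q_t,\ell_t\rangle-L_t)\lesssim\iota B$. Hence $Reg_T\lesssim C_1\iota^2B+a_jT$ for both values of $j$.

There are $O(\iota)$ phases. The total failure probability is $O(\iota e^{-\iota/2}+D\iota e^{-\iota})$, which is at most $\delta$ for large $C_0$. The second statement follows by substituting $B$. ∎

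## D Proofs of Optimality

We use Pinsker's inequality, the chain rule for KL divergence, and the bound $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12\pm\omega))\le4\omega^2$ for $0\le\omega\le1/4$.

### D.1 Proof of Theorem 2

**Exact predictions.** Give each inner layer $m=\lfloor(S-2)/(K-1)\rfloor\ge S/(2K)$ states, and let $P=\tilde P=U$. Put $\omega=\frac18\sqrt{mA/T}$. All losses are independent Bernoulli variables of mean $1/2$, except that each inner state has one uniformly chosen action of mean $1/2-\omega$.

Fix an inner state $s$ and the choices at all other states. Put $n_a=\sum_t\pi_t(a|s)$. Let $\mathbb E_a$ refer to choosing $a$ at $s$, and $\mathbb E_0$ to choosing no action there. The divergence from the latter law to the former is at most $4\omega^2\mathbb E_0n_a/m$. Therefore
$$\frac1A\sum_a\mathbb E_an_a\le\frac TA+T\sqrt{\frac{2\omega^2T}{mA}}\le\frac{3T}4.$$
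Each inner state thus contributes at least $\omega T/(4m)$ to the expected regret. The total is at least $(K-1)\omega T/4=\Omega(\sqrt{KDT})$.

**Short horizons.** The bound just proved gives $K^2DT/\mathcal R(0)=O(K\mathcal R(0))$. Since $\mathcal R(\bar\varepsilon)\ge\mathcal R(0)$, the claim for $K<2\log_2S$ follows.

**Long horizons.** Let $K\ge2\log_2S$ and $\bar\varepsilon>0$. Begin with a deterministic binary tree of depth $d=\lfloor\log_2(S/4)\rfloor$, in which the learner's actions select a leaf. A leaf together with an action is an *arm*. There are more than $D/8$ arms.

The remaining $h=K-1-d\ge K/2$ nonterminal layers form two chains. The good chain has loss $0$ per step and the bad chain has loss $1$ per step. The tree has no losses. This construction uses at most $S/2+2K\le S$ states. Put
$$\omega=\min\Big\{\frac18,\ \frac{\bar\varepsilon}{4h},\ \frac{hD}{2^{11}\mathcal R(0)}\Big\}.$$
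Under $\tilde P$, arm $1$ enters the good chain with probability $1/2+\omega$, and every other arm does so with probability $1/2$. For $i\ne1$, let $P^i$ differ from $\tilde P$ only in that arm $i$ has probability $1/2+2\omega$. The prediction is always $\tilde P$, and its error under $P^i$ is at most $4h\omega\le\bar\varepsilon$.

Let $N_i$ count the pulls of arm $i$. When $\tilde P$ is the true kernel, the expected regret is
$$h\omega\sum_{i\ne1}\tilde{\mathbb E}N_i\le\mathcal R(0).$$
There are at least $D/16$ arms other than arm $1$. So some $i\ne1$ has $\tilde{\mathbb E}N_i\le16\mathcal R(0)/(h\omega D)$. The divergence between the laws of the interaction under $\tilde P$ and $P^i$ is at most $16\omega^2\tilde{\mathbb E}N_i\le1/8$. Their total variation distance is therefore at most $1/4$.

If $\mathcal R(0)\ge h\omega T/4$, then $\mathcal R(\bar\varepsilon)\ge h\omega T/4$ by monotonicity. Otherwise $\tilde{\mathbb E}N_i\le T/4$, so the expectation of $N_i$ under $P^i$ is at most $T/2$. Under $P^i$, every other arm is worse than arm $i$ by at least $h\omega$, so the expected regret is at least $h\omega T/2$. In both cases,
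$$\mathcal R(\bar\varepsilon)\ge\frac{h\omega T}4=\Omega\Big(\min\Big\{\bar\varepsilon T,\ \frac{K^2DT}{\mathcal R(0)}\Big\}\Big),$$
where we used $\bar\varepsilon\le2K\le4h$. Averaging with $\mathcal R(\bar\varepsilon)\ge\mathcal R(0)$ gives the stated form.

To obtain full support, mix each deterministic row of all these kernels with $U$ at weight $\beta'$. The bounds on the prediction error and on the divergence per pull still hold. The two regret computations change by $O(\beta'K^2T)$, uniformly over algorithms. Letting $\beta'\to0$ finishes the proof. ∎

### D.2 Proof of Corollary 1

With $\delta=1/T$, the failure event in Theorem 1 adds at most $K$ to the expected regret. The assumption $\sqrt{KDT}\ge\Gamma$ implies $T\ge SA$, so Theorem 2 applies.

For (a), take $B=\max\{\mathcal R(0),\sqrt{KDT}\}=\Theta(\mathcal R(0))$ and compare the two theorems.

For the upper bound in (b), use the better of $\lambda=1$ and $\lambda=\sqrt K$. For the lower bound, at least one of $\mathcal R(0)$ and $K^2DT/\mathcal R(0)$ is at least $K\sqrt{DT}$. Theorem 2 gives the claim in either case. ∎
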